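# A SHARP CURVATURE CRITERION FOR ZERO DUALITY GAP AND SOLVABILITY OF CONVEX SEMI-INFINITE PROGRAMMING PROBLEMS ON HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-infinite programming problems on Hadamard manifolds with real-valued, geodesic convex, possibly nonsmooth data (abbreviated as, (CSIP)). No constraint qualification or compactness is assumed. Fix $n\ge2$, $0\le\beta<2$ and a positive nondecreasing function $\kappa$. Consider the $n$-dimensional Hadamard manifolds whose sectional curvatures satisfy $-\kappa(r)\le K\le-c\,r^{-\beta}$, for some $c>0$, at large distance $r$ from a base point. We prove that every feasible (CSIP) on every such manifold has zero Lagrangian duality gap if and only if
$$\int_1^\infty\big(r\sqrt{\kappa(r)}\big)^{-1/(2-\beta)}\,dr=\infty .$$
The same condition is necessary and sufficient for all these problems to be discretizable, and for all those whose constraints raise the optimal value to have a solution. Under this condition, whenever the optimal value is finite, we characterize the solution set by a sequence of Lagrange multipliers with at most $n$ nonzero entries each.

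**Mathematics Subject Classification.** 90C34, 90C46, 90C48, 53C21.

**Keywords.** Semi-infinite programming, geodesic convexity, duality gap, solution set, Hadamard manifolds.

## 1. Introduction

A semi-infinite programming problem has finitely many variables and an arbitrary family of constraints. Even with convex data, its Lagrangian dual may have a smaller value, its finite subproblems may fail to approximate it, and its infimum may not be attained (see, for instance, [11, 21]). An example commonly attributed to Duffin needs only one constraint. The problem
$$\min\ e^{-p_2}\quad\text{subject to}\quad\sqrt{p_1^2+p_2^2}-p_1\le0\tag{1}$$
in $\mathbb R^2$ has value $1$, while its dual has value $0$. The Euclidean theory therefore relies on constraint qualifications, on boundedness assumptions, or on special classes of functions (see [5, 20, 21]).

The description of solution sets by multipliers rests on similar hypotheses. Mangasarian [19] and Burke and Ferris [7] recovered all solutions of a convex program from one of them. Barani and Hosseini [2] and Tung *et al.* [22] obtained Riemannian versions. Upadhyay and Sain [24] treated nonsmooth pseudoconvex semi-infinite problems on Hadamard manifolds. They assume that a solution exists and that the Guignard constraint qualification holds there, and they show that a Lagrangian is constant on the solution set. Although they stress the differences between flat and curved manifolds, their hypotheses are the same in both cases. This leads to the question of the present article: *how much negative curvature is needed for existence, duality and a multiplier description of the solution set to hold without such hypotheses?*

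Several earlier works are related to this question. Minimax theorems on Hadamard spaces are available under boundedness or coercivity assumptions (see Kohsaka [17]). The behavior of convex functions at infinity has been studied through their asymptotic slopes by Kapovich *et al.* [16], Hirai [12], and Hirai and Sakabe [13]. The slope is the same along any two asymptotic rays, but it does not detect the limit of a function that stays bounded along them, and a duality gap depends on this limit. Criscitiello and Boumal [10] found obstructions that negative curvature places on interpolation by convex functions. The role of two-sided curvature bounds for convex *sets* at infinity is discussed by Casteras *et al.* [8]. We have not found an exact curvature threshold for duality in the published literature.

We consider problems with real-valued geodesic convex data, on manifolds whose sectional curvatures satisfy
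$$-\kappa(r)\le K\le-c\,r^{-\beta}\tag{2}$$
at large distance $r$ from a base point. Here $c>0$, $0\le\beta<2$, and $\kappa$ is positive and nondecreasing. The decisive condition is
$$\int_1^\infty\big(r\sqrt{\kappa(r)}\big)^{-1/(2-\beta)}\,dr=\infty .\tag{3}$$

Our contributions are the following. Firstly, we prove that under (2) and (3) every feasible problem has zero duality gap and is discretizable. If its constraints raise the optimal value, then its solution set is nonempty and compact. Secondly, we prove that (3) cannot be weakened. Whenever it fails, each dimension $n\ge2$ admits a manifold satisfying (2) on which all three conclusions fail. Thirdly, under (2) and (3), we characterize the solution set of every problem with finite value, without a known solution or a constraint qualification. The dual supremum need not be attained, so the characterization uses a sequence of multipliers.

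Two special cases show the scale of the threshold. If $K$ is bounded above by a negative constant, then the lower bound $-r^2(\ln r)^4$ is sufficient, while $-r^2(\ln r)^{4+\varepsilon}$ is not. If $K$ is bounded below, then the upper bound $-c/r$ is sufficient, while $-c/r^{1+\varepsilon}$ is not. The difficulty is that convex functions need not be globally Lipschitz. Their slopes can grow fast enough that the convergence of asymptotic rays does not control their values. We overcome this with a discrete heat flow, which replaces the approach rate $\exp(-c\,r^{1-\beta/2})$ of asymptotic rays by $\exp(-c\,r^{2-\beta})$.

Section 2 collects preliminaries. Section 3 reduces duality, discretization and solvability to one property of geodesic rays, and derives the characterization of the solution set. Sections 4 and 5 prove the sufficiency and the necessity of (3), and the complete result is Theorem 5.4. Section 6 lists some remaining questions.

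## 2. Notations and mathematical preliminaries

Throughout, $H$ is an $n$-dimensional Hadamard manifold with distance $d$ and sectional curvature $K$. The closed ball with center $p$ and radius $\rho$ is $\mathbb B_\rho(p)$. For a set $A$, the symbol $\mathbb R_+^{(A)}$ denotes the nonnegative families $(\lambda_l)_{l\in A}$ with finitely many nonzero entries. We write $s_+=\max\{s,0\}$.

The word *convex* always means geodesic convex. Convex functions are real-valued and defined on all of $H$, unless stated otherwise. They are continuous, and convexity of a function is a local property (see [23]). A *ray* is a unit speed geodesic $\gamma:[0,\infty)\to H$. Two rays are *asymptotic* if they stay at bounded distance from each other.

The following facts are standard (see [1, 6, 9]).

**Lemma 2.1.**

(i) *The distance between two constant speed geodesics is a convex function of their common parameter. The distance to a nonempty closed convex set is convex. The nearest point projection onto such a set and the maps $\exp_p^{-1}$ are $1$-Lipschitz.*

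(ii) *For a ray $\gamma$ and $q\in H$, the segments from $q$ to $\gamma(t)$ converge, as $t\to\infty$, to the unique ray $\tilde\gamma$ from $q$ asymptotic to $\gamma$. Moreover, $d(\gamma(t),\tilde\gamma(t))\le d(\gamma(0),q)$ for all $t\geq 0$.*

(iii) *The Busemann function $b_\gamma(p)=\lim_{t\to\infty}(d(p,\gamma(t))-t)$ is convex and $C^1$, and $\operatorname{grad}b_\gamma(q)=-\tilde\gamma'(0)$. The difference $b_\gamma-b_{\tilde\gamma}$ is constant.*

(iv) *If $b>0$ and $K\ge-b^2$ on $\mathbb B_R(p)$, then $\exp_p$ is Lipschitz with constant $\sinh(bR)/(bR)$ on the ball of radius $R$ about $0$ in $T_pH$.*

We also use Helly's theorem in the following form (see [14, 18]).

**Lemma 2.2.** *If finitely many closed convex subsets of $H$ have empty intersection, then some $n+1$ or fewer of them have empty intersection.*

The next lemma records two familiar properties of recession directions.

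**Lemma 2.3.**

(i) *An unbounded closed convex set contains a ray.*

(ii) *A convex function $\phi$ that is bounded above on a ray $\gamma$ is nonincreasing on every ray asymptotic to $\gamma$.*

*Proof.* For (i), take a subsequential limit of segments joining a fixed point of the set to a divergent sequence in it.

For (ii), let $\theta_t$ be the unit speed segment from $q$ to $\gamma(t)$, and let $\ell_t$ be its length. Then
$$\phi(\theta_t(s))\le\phi(q)+s\,\big(\sup\phi\circ\gamma-\phi(q)\big)/\ell_t .$$
Letting $t\to\infty$ gives $\phi\circ\tilde\gamma\le\phi(q)$. A convex function that is bounded above on $[0,\infty)$ is nonincreasing. □

We now name the class of manifolds under study.

**Definition 2.4.** Let $n\ge2$, $0\le\beta<2$, and let $\kappa:[1,\infty)\to(0,\infty)$ be nondecreasing. We write $H\in\mathscr H_n(\kappa,\beta)$ if $\dim H=n$ and there are $o\in H$ and $c>0$ such that (2) holds for all tangent planes at all points $p$ with $r=d(o,p)$ sufficiently large.

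We put
$$\mu:=2-\beta\in(0,2],\qquad B_k:=2^k\sqrt{\kappa(2^k)}\quad(k\ge0).$$
The integrand in (3) is nonincreasing. Hence (3) is equivalent to
$$\sum_k2^kB_k^{-1/\mu}=\infty.\tag{4}$$

## 3. Duality and characterization of the solution set of (CSIP)

In this section, $H$ is an arbitrary Hadamard manifold. Consider the problem
$$\text{(CSIP)}\qquad\min\ \phi(p)\quad\text{subject to}\quad\psi_l(p)\le0,\quad\forall l\in A,$$
where $A$ is any index set and $\phi,\psi_l:H\to\mathbb R$ are convex. Let $\Omega$ be its feasible set and $S$ its solution set. The problem is *feasible* if $\Omega\ne\emptyset$. For $\lambda\in\mathbb R_+^{(A)}$, define
$$L(p,\lambda):=\phi(p)+\sum_{l\in A}\lambda_l\psi_l(p),\qquad g(\lambda):=\inf_{p\in H}L(p,\lambda).$$
The primal, dual and discretized values are
$$v:=\inf_\Omega\phi,\qquad v_D:=\sup_\lambda g(\lambda),\qquad v_F:=\sup_{I\subseteq A\text{ finite}}\ \inf\{\phi(p)\mid\psi_l(p)\le0,\ \forall l\in I\}.$$
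They satisfy $\inf_H\phi\le v_D\le v_F\le v$. The problem has *zero duality gap* if $v_D=v$, and it is *discretizable* if $v_F=v$. Its constraints *raise the optimal value* if $v>\inf_H\phi$.

**Definition 3.1.** The manifold $H$ has the *ray property* (abbreviated as, (RP)) if
$$\lim_{t\to\infty}\phi(\gamma(t))=\inf_H\phi$$
for every convex function $\phi$ and every ray $\gamma$ on which $\phi$ is bounded above.

By Lemma 2.3, if (RP) fails, then there are a convex function $\phi$, a ray $\gamma$, and a ray $\tilde\gamma$ asymptotic to $\gamma$ and issuing from a point $q$, such that
$$\phi(\gamma(t))\downarrow\phi_\infty\in\mathbb R,\qquad\phi(\tilde\gamma(t))\le\phi(q)<\phi_\infty\quad\forall t\ge0.\tag{5}$$

The following theorem shows that (RP) governs all the questions raised in Section 1. The implication (b)⇒(d) adapts the classical Euclidean argument by compactness, Helly's theorem and separation (see [5, 21]). The converse implications use an intrinsic form of the constraint in (1).

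**Theorem 3.2.** *The following assertions are equivalent:*

(a) *$H$ has (RP).*

(b) *For every feasible (CSIP) with $v>\inf_H\phi$, the sets $\Omega\cap\{\phi\le s\}$, $s\in\mathbb R$, are compact.*

(c) *Every feasible (CSIP) with $v>\inf_H\phi$ has a solution.*

(d) *Every feasible (CSIP) has zero duality gap.*

(e) *Every feasible (CSIP) with one constraint has zero duality gap.*

(f) *Every feasible (CSIP) is discretizable.*

*If they hold, then for every feasible (CSIP) the value $v$ is the supremum of $g(\lambda)$ over multipliers with at most $n$ nonzero entries.*

*Proof.* (a)⇒(b). If $\Omega\cap\{\phi\le s\}$ is unbounded, then it contains a ray. Along this ray $\phi$ tends to $\inf_H\phi$, and so $v=\inf_H\phi$.

(b)⇒(d). If $v=\inf_H\phi$, take $\lambda=0$. Otherwise, fix $p_0\in\Omega$. For finite $I\subseteq A$ and $\varepsilon>0$, put
$$C(I,\varepsilon):=\{p\in H\mid\phi(p)\le\phi(p_0),\ \psi_l(p)\le\varepsilon,\ \forall l\in I\}.$$
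These closed convex sets contain $p_0$ and form a downward directed family. By (b), their intersection misses some sphere centered at $p_0$. The sphere is compact, so one of the sets misses it. By convexity, that set is compact.

Let $s<v$. Since $\Omega\cap\{\phi\le s\}=\emptyset$, compactness gives $I$ and $\varepsilon$ for which the sets $\{\phi\le s\}$ and $\{\psi_l\le\varepsilon\}$, $l\in I$, have no common point. All but the first contain $p_0$. By Lemma 2.2, we may therefore assume that $|I|\le n$. The convex set
$$\{(y_0,y)\in\mathbb R\times\mathbb R^I\mid\exists p\in H:\ \phi(p)\le y_0,\ \psi_l(p)\le y_l,\ \forall l\in I\}$$
is disjoint from $\{y_0<s,\ y_l<\varepsilon,\ \forall l\in I\}$. Separation yields a nonzero vector $(\lambda_0,\lambda)\ge0$ such that
$$\lambda_0\phi+\sum_{l\in I}\lambda_l\psi_l\ge\lambda_0s+\varepsilon\sum_{l\in I}\lambda_l\quad\text{on }H.$$
Evaluation at $p_0$ shows that $\lambda_0>0$. Thus $g(\lambda/\lambda_0)\ge s$. This proves (d) and the final assertion.

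The implications (b)⇒(c), (d)⇒(e) and (d)⇒(f) are immediate. It remains to show that (c), (e) and (f) fail when (a) fails.

Take $\phi,\gamma,\tilde\gamma,q$ as in (5), and put $p_0=\gamma(0)$. Define the convex functions
$$\phi_1:=\phi+e^{b_\gamma},\qquad\psi:=d(p_0,\cdot)+b_\gamma\ge0 .$$
We have $\psi(p)=0$ exactly when $b_\gamma$ decreases at unit rate on the segment from $p_0$ to $p$. By Lemma 2.1(iii), this means that $p$ lies on $\gamma$. The same lemma gives $b_\gamma(\tilde\gamma(t))=b_\gamma(q)-t$ and
$$\lim_{t\to\infty}\psi(\tilde\gamma(t))=b_{\tilde\gamma}(p_0)+b_\gamma(q)=0 .$$
The problem of minimizing $\phi_1$ subject to $\psi\le0$ has value $\phi_\infty$, which is not attained. Evaluating its Lagrangian along $\tilde\gamma$ gives $\inf_H\phi_1\le v_D\le\phi(q)<\phi_\infty$. Hence (c) and (e) fail. With the equivalent constraints $\psi-1/l\le0$, $l\in\mathbb N$, we get $v_F\le\phi(q)$, so (f) fails. □

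We next describe the solution set. Sequences of multipliers have been used as a substitute for constraint qualifications in linear spaces (see, for instance, [15]).

**Theorem 3.3.** *Suppose that $H$ has (RP) and that (CSIP) has a finite value $v$. Then there are $\lambda^k\in\mathbb R_+^{(A)}$, each with at most $n$ nonzero entries, such that $g(\lambda^k)$ is finite and tends to $v$. For any such sequence,*
$$S=\Big\{p\in\Omega\ \Big|\ \sum_{l\in A}\lambda_l^k\psi_l(p)\to0,\quad L(p,\lambda^k)-g(\lambda^k)\to0\Big\},$$
*and $L(\cdot,\lambda^k)\to v$ uniformly on $S$. If $v=\inf_H\phi$, then $S=\Omega\cap\operatorname{argmin}_H\phi$. Otherwise, $S$ is nonempty and compact.*

*Proof.* Theorem 3.2 gives the sequence and the last assertion. For $p\in\Omega$,
$$\phi(p)-g(\lambda^k)=\big[L(p,\lambda^k)-g(\lambda^k)\big]+\Big[-\sum_{l\in A}\lambda_l^k\psi_l(p)\Big].$$
Both brackets are nonnegative, and the left side tends to $\phi(p)-v$. Thus both brackets tend to zero exactly when $p\in S$. On $S$, each is at most $v-g(\lambda^k)$, which gives the uniform convergence. The case $v=\inf_H\phi$ is immediate. □

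**Remark 3.4.** For convex data on a manifold with (RP), Theorem 3.3 is a limiting form of the constancy of the Lagrangian in Theorem 3.11 of [24]. It needs neither a known solution nor the Guignard constraint qualification.

## 4. Sufficiency of the curvature condition

In this section, we deduce (RP) from (2) and (3). In the situation (5), the upper curvature bound forces a lower sublevel set of $\phi$ to come very close to $\gamma$. The lower curvature bound limits the slope of $\phi$ at points of $\gamma$. We show that these two estimates are incompatible with (3).

We begin with a standard consequence of Hessian comparison.

**Lemma 4.1.** *Let $\Gamma$ be a complete geodesic, $\varrho=d(\cdot,\Gamma)$ and $a>0$. Consider a segment of length $\ell$ with endpoints $p_\pm$ and midpoint $p$. Suppose that $K\le-a^2$ along the perpendicular from each of its points to $\Gamma$. Then*
$$\sinh(a\varrho(p))\le\frac{\sinh(a\varrho(p_-))+\sinh(a\varrho(p_+))}{2\cosh(a\ell/2)}.$$

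*Proof.* At a point of the segment outside $\Gamma$, let $\xi$ be orthogonal to $\operatorname{grad}\varrho$. Let $J$ be the corresponding $\Gamma$-Jacobi field along the perpendicular, with terminal value $\xi$. Since $\Gamma$ is a geodesic, the second variation formula gives
$$\operatorname{Hess}\varrho(\xi,\xi)\ge\int_0^{\varrho}\big(\|J'\|^2+a^2\|J\|^2\big)\,ds\ge a\tanh(a\varrho)\|\xi\|^2 .$$
Hence $y=\sinh(a\varrho)$, as a function of arc length on the segment, satisfies $y''\ge a^2y$ wherever $y>0$.

Let $\bar y\ge0$ solve $\bar y''=a^2\bar y$ with the same end values. At a positive interior maximum of $y-\bar y$ we would have $(y-\bar y)''>0$, which is impossible. So $y\le\bar y$, and evaluation at the midpoint gives the claim. □

The following proposition is the key step. We apply a midpoint iteration, in the manner of Birkhoff's curve shortening [3], to a chain of $N$ segments. Each step divides the distance to $\gamma$ by a fixed factor. The values of $\phi$ obey a discrete heat inequality, so a low value survives for $N^2$ steps.

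**Proposition 4.2.** *Suppose that the upper bound in (2) holds for large $r$, and that (5) holds. Then there are $\delta,c_1>0$ such that, for every sufficiently large $R$, some $z\in H$ and $s\in[2R,3R]$ satisfy*
$$\phi(z)\le\phi_\infty-\delta,\qquad d(z,\gamma(s))\le\exp(-c_1R^\mu).$$

*Proof.* Put $D=d(\gamma(0),q)$ and $\Delta=\phi_\infty-\phi(q)>0$. Let $\Gamma$ be the complete geodesic containing $\gamma$, and let $\varrho=d(\cdot,\Gamma)$.

For large $R$, we have $R\le r\le4R$ on the $2D$-neighborhood of $\gamma([2R,3R])$. There $K\le-a^2$, where $a=c_2R^{-\beta/2}\le1$ and $c_2\in(0,1]$ is independent of $R$. Let $N$ be the largest even integer not exceeding $aR/(D+2)$. Then $N$ is of order $R^{\mu/2}$, and $R/N\ge D+2/a$.

Put $t_j=2R+jR/N$ for $0\le j\le N$. For all $i\ge0$, set $z_0^i=\gamma(t_0)$ and $z_N^i=\gamma(t_N)$. For $0<j<N$, set
$$z_j^0=\tilde\gamma(t_j),\qquad z_j^{i+1}=\text{the midpoint of }z_{j-1}^i\text{ and }z_{j+1}^i .$$
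We claim that, for all $i$ and $j$,
$$d(z_j^i,\gamma(t_j))\le D,\tag{6}$$
$$\sinh(a\varrho(z_j^i))\le e^{-i}\sinh(aD),\tag{7}$$
$$\phi(z_j^i)\le\phi(\gamma(2R))-\Delta\Big(\cos\frac\pi N\Big)^i\sin\frac{\pi j}N.\tag{8}$$
By (5) and Lemma 2.1(ii), all three hold when $i=0$ and when $j\in\{0,N\}$. We argue by induction on $i$.

Inequality (6) is preserved by Lemma 2.1(i). It also shows that the segment from $z_{j-1}^i$ to $z_{j+1}^i$ lies within distance $D$ of $\gamma([2R,3R])$ and has length at least $2R/N-2D\ge4/a$. The perpendiculars from this segment to $\Gamma$ lie within distance $2D$ of $\gamma([2R,3R])$. Thus Lemma 4.1 applies, and it preserves (7) because $\cosh2>e$. Finally, (8) is preserved by the convexity of $\phi$ and the identity
$$\sin\frac{\pi(j-1)}N+\sin\frac{\pi(j+1)}N=2\cos\frac\pi N\sin\frac{\pi j}N .$$

Take $z=z_{N/2}^{N^2}$. As $R\to\infty$, we have $(\cos(\pi/N))^{N^2}\to e^{-\pi^2/2}>e^{-5}$ and $\phi(\gamma(2R))\to\phi_\infty$. So (8) gives $\phi(z)\le\phi_\infty-e^{-5}\Delta$ for large $R$.

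By (6), the projection of $z$ onto $\Gamma$ is a point $\gamma(s)$ with $|s-5R/2|\le D$. By (7) and $a\le1$, we have $d(z,\gamma(s))\le e^{-N^2}\sinh D$. Since $N^2$ is of order $R^\mu$, the result follows. □

The next lemma bounds the slope of $\phi$ at points of $\gamma$.

**Lemma 4.3.** *Suppose that the lower bound in (2) holds for large $r$. Let $\phi$ be convex, and let $\gamma$ be a ray with $\phi(\gamma(t))\downarrow\phi_\infty\in\mathbb R$. Then there are $C,C_0>0$ such that, for all large $k$,*
$$\phi(\gamma(2^k))\le\phi(p)+Ce^{C_0B_{k+2}}\,d(p,\gamma(2^k)),\quad\forall p\in H.$$

*Proof.* Put $t=2^k$ and $y=\gamma(t+1)$. Curvature is bounded on compact sets. We can therefore choose $C_0$, independent of $k$, so that $b:=C_0\sqrt{\kappa(4t)}\ge1$ and $K\ge-b^2$ on $\mathbb B_{4t}(o)$. For large $k$, this ball contains $\mathbb B_{t+2}(y)$. Let $\rho=e^{-b(t+2)}$, and let $\bar\phi$ be the maximum of $\phi$ on $\mathbb B_1(\gamma(0))$.

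We first show that $\phi\le\bar\phi$ on $\mathbb B_\rho(\gamma(t))$. Let $p'$ lie in this ball. Put $\xi=\exp_y^{-1}p'$ and $\xi_0=\exp_y^{-1}\gamma(t)$. Then $\|\xi_0\|=1$ and $\|\xi-\xi_0\|\le\rho$, so $(t+1)\|\xi\|\le t+2$. Since $\exp_y((t+1)\xi_0)=\gamma(0)$, Lemma 2.1(iv) shows that $p''=\exp_y((t+1)\xi)$ satisfies
$$d(p'',\gamma(0))\le(t+1)\rho\,\frac{\sinh(b(t+2))}{b(t+2)}\le1 .$$
The point $p'$ lies on the segment from $y$ to $p''$, and $\phi(y)\le\phi(\gamma(0))$. Hence $\phi(p')\le\bar\phi$.

Now let $p\ne\gamma(t)$. Prolong the segment from $p$ to $\gamma(t)$ by the length $\rho$, and call the new endpoint $p'$. By convexity,
$$\frac{\phi(\gamma(t))-\phi(p)}{d(p,\gamma(t))}\le\frac{\phi(p')-\phi(\gamma(t))}\rho\le(\bar\phi-\phi_\infty)e^{b(t+2)} .$$
It remains to note that $b(t+2)\le C_0B_{k+2}$. □

We now combine the two estimates.

**Theorem 4.4.** *If (3) holds, then every $H\in\mathscr H_n(\kappa,\beta)$ has (RP).*

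*Proof.* Suppose that (5) holds. For large $k$, put
$$t=2^k,\qquad R_k=\max\Big\{2^k,\ \big((C_0+1)B_{k+2}/c_1\big)^{1/\mu}\Big\}.$$
Let $z$ and $s$ be given by Proposition 4.2 with $R=R_k$. Put
$$\tau=\frac{t/2}{s-t/2}\in\Big[\frac t{6R_k},1\Big],$$
so that $\gamma(t)$ lies at the fraction $\tau$ of the segment from $\gamma(t/2)$ to $\gamma(s)$. Let $p$ lie at the same fraction of the segment from $\gamma(t/2)$ to $z$. The convexity of the distance and of $\phi$ gives
$$d(p,\gamma(t))\le e^{-(C_0+1)B_{k+2}},\qquad\phi(p)\le\phi(\gamma(t/2))-\tau\delta .$$
By Lemma 4.3,
$$\frac\delta6\cdot\frac{2^k}{R_k}\le\phi(\gamma(2^{k-1}))-\phi(\gamma(2^k))+Ce^{-B_{k+2}} .$$
The right side is summable, because $\phi_\infty$ is finite and $B_k\ge2^k\sqrt{\kappa(1)}$. Hence $\sum_k2^k/R_k<\infty$. In particular, $R_k>2^k$ for large $k$, and so $\sum_k2^kB_{k+2}^{-1/\mu}<\infty$. This contradicts (4). □

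The following example illustrates Theorems 3.3 and 4.4 and shows two of their limits.

**Example 4.5.** The Poincaré half-plane $H=\{p\in\mathbb R^2\mid p_2>0\}$ has (RP) by Theorem 4.4. Consider
$$\min\ \phi(p)=\frac{(p_1-1)^2+p_2^2}{p_2}\quad\text{subject to}\quad\psi_l(p)=\frac{|p_1|}{p_2}-\frac1l\le0,\quad l\in\mathbb N.$$
The objective is the exponential of a Busemann function, and $|p_1|/p_2$ is the hyperbolic sine of the distance to $\Omega=\{p_1=0\}$. So the data are convex. We have $v=2>0=\inf_H\phi$.

No constraint is active at a feasible point, and the Guignard constraint qualification of [24] fails everywhere on $\Omega$. Let $\lambda^k$ have the single nonzero entry $\lambda_k^k=2$. Then $g(\lambda^k)=2-2/k$, and on $\Omega$ we have $L(p,\lambda^k)-g(\lambda^k)=p_2+1/p_2-2$. Theorem 3.3 gives $S=\{(0,1)\}$.

A multiplier with $g(\lambda)=2$ would satisfy $\sum_l\lambda_l\psi_l(0,1)=0$ and would therefore vanish, whereas $g(0)=0$. Thus the sequence in Theorem 3.3 cannot be replaced by one multiplier.

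Now replace the objective by $p_1$. Along each geodesic, this function is constant or has a nowhere vanishing derivative, so it is geodesic pseudoconvex. Here $v=0$ and $v_F=-\infty$. Thus convexity of the objective cannot be weakened to pseudoconvexity.

## 5. Necessity of the curvature condition

In this section, we assume that (3) fails and construct a manifold in $\mathscr H_n(\kappa,\beta)$ without (RP). On one side of a ray, the sublevel sets of our convex function approach the ray at the rate found in Proposition 4.2. On the other side, additional curvature contracts asymptotic rays so quickly that the function extends with finite values.

Put
$$E_k:=\min\{B_k,2^{5k\mu/4}\},\qquad\eta_k:=E_k^{-1/\mu},\qquad\delta_k:=e^{-E_k},\qquad J_k:=[2^k,2^{k+1}].$$
The sequence $E_k$ increases to infinity. Since (4) fails,
$$\sum_k2^k\eta_k<\infty.\tag{9}$$
In particular, $E_k\ge2^{k\mu}$ for large $k$. Hence, for large $k$ and $t\in J_k$,
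$$t^{-5/4}\le\eta_k\le1/t,\qquad\delta_{k+1}\le\exp(-t^\mu).\tag{10}$$

Fix a smooth nondecreasing function $\vartheta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. By Taylor's formula, a nonnegative function $y$ on $\mathbb R$ with bounded second derivative satisfies $(y')^2\le2y\sup|y''|$. Therefore
$$(\vartheta')^2\le C\min\{\vartheta,1-\vartheta\},\qquad(\vartheta'')^2\le C\vartheta'.\tag{11}$$
Write $\vartheta_k(t)=\vartheta(2^{-k}t)$. Below, $C$ denotes constants that are independent of $k$, of the point considered, and of the large parameters $k_0$ and $T$.

Define
$$a(t):=4(1+t^2)^{-\beta/4},\qquad h(t):=\exp\Big(-\int_0^ta(s)\,ds\Big),$$
$$W(t,u):=\sum_{k\ge k_0}3E_{k+2}\,\vartheta_k(t)\,\vartheta(-u/\delta_{k+2}^3).$$
Let $H$ be $\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, with coordinates $(t,u,w)$ and the metric
$$dt^2+h(t)^2\big(e^{-2W(t,u)}du^2+|dw|^2\big).\tag{12}$$
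We use the notation $\sigma:=a+W_t\ge a$ and the orthonormal frame
$$e_1=\partial_t,\qquad e_2=h^{-1}e^W\partial_u,\qquad e_i=h^{-1}\partial_{w_{i-2}}\quad(3\le i\le n).$$

**Lemma 5.1.** *For large $k_0$, the metric (12) is a Hadamard metric, and a constant multiple of it belongs to $\mathscr H_n(\kappa,\beta)$.*

*Proof.* When $t$ ranges over a bounded interval, only finitely many terms of $W$ are nonzero. So the metric is smooth, and it is comparable to the Euclidean metric on each such slab. Since $t$ is $1$-Lipschitz, the metric is complete.

We have $W=0$ for $t\le2^{k_0}$. For $t\in J_k$ with $k\ge k_0$, only the $k$th term of $W$ depends on $t$. By (11),
$$0\le W_t\le C2^{-k}E_{k+2},\qquad W_{tt}^2\le C8^{-k}E_{k+2}W_t.\tag{13}$$
On $J_k$, the quantity $a^3$ is of order $8^{-k}2^{3k\mu/2}$, while $E_{k+2}\le C2^{5k\mu/4}$. So, for large $k_0$,
$$W_{tt}^2\le a^3W_t/16\le\sigma^4/16 .$$
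Since $|a'|\le a^2/4$, it follows that $|\sigma_t|\le\sigma^2/2$ everywhere.

The metric is a warped product with flat fiber over the $(t,u)$-surface, with warping function $h$. On that surface, the Gauss curvature is $\sigma_t-\sigma^2$, and $\operatorname{Hess}h=h\operatorname{diag}(a^2-a',a\sigma)$. By the formulas of Bishop and O'Neill [4], the curvature operator is diagonal in the basis $e_i\wedge e_j$. The corresponding sectional curvatures are
$$K_{12}=\sigma_t-\sigma^2,\quad K_{1i}=a'-a^2,\quad K_{2i}=-a\sigma,\quad K_{ij}=-a^2\qquad(i,j\ge3,\ i\neq j).$$
Consequently, $-\frac32\sigma^2\le K\le-\frac12a^2$, and $H$ is a Hadamard manifold.

Let $r$ be the distance from the origin, so that $|t|\le r$. For $r\ge1$, the bound (13) and $E_{k+2}\le B_{k+2}$ give
$$-C\kappa(4r)\le K\le-\tfrac12a(r)^2 .$$
Multiply the metric by $\Lambda^2$, where $\Lambda\ge4$ and $\Lambda^2\ge C$. In the new metric, the lower bound for large $r$ is $-C\Lambda^{-2}\kappa(4r/\Lambda)\ge-\kappa(r)$. The upper bound has the form required in (2). □

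Scaling does not affect (RP), so we keep the metric (12). We first construct a convex function on a part of $H$.

**Proposition 5.2.** *For large $T$, there is a bounded positive $C^2$ function $f$ on $U:=\{t>T,\ u>-t\}$, independent of $w$, such that $\operatorname{Hess}f\ge0$ and*
$$\lim_{t\to\infty}f(t,0)>0,\qquad\lim_{t\to\infty}f(t,1)=0 .$$

*Proof.* We take $T>2^{k_0+1}$ and increase it finitely many times.

*Step 1: a transverse coordinate.* Put
$$x(t,u):=\int_0^ue^{-W(t,s)}\,ds .$$
For $u\ge0$, we have $x=u$. Let $t\in J_k$ and $-t<u<0$. The term of $W$ with index $k-1$ shows that $e^{-W(t,s)}\le\delta_{k+1}^3$ for $s\le-2\delta_{k+1}^3$. By (13) and $E_{k+2}\le Ct^{5/2}$, we also have $W_t+W_t^2+|W_{tt}|\le Ct^3$. Therefore
$$|x|\le(t+2)\delta_{k+1}^3,\qquad|x_t|+|x_{tt}|\le Ct^4\delta_{k+1}^3\qquad(-t<u<0).\tag{14}$$
By (10), it follows that $x\ge-\delta_{k+1}/2$ at all points of $U$ with $t\in J_k$.

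For a function $F(t,x)$, define the quadratic form
$$Q_F(\xi):=F_{tt}\xi_1^2+2(F_{tx}+aF_x)\xi_1\xi_2+F_{xx}\xi_2^2 .$$
Let $f(t,u)=F(t,x(t,u))$. We have $e_2f=F_x/h$, together with
$$\nabla_{e_1}e_j=0,\qquad\nabla_{e_2}e_2=\sigma e_1,\qquad\nabla_{e_i}e_i=ae_1\quad(i\ge3).$$
Hence
$$\begin{aligned}
\operatorname{Hess}f(e_1,e_1)&=F_{tt}+2F_{tx}x_t+F_{xx}x_t^2+F_xx_{tt},\\
\operatorname{Hess}f(e_1,e_2)&=h^{-1}(F_{tx}+aF_x+F_{xx}x_t),\\
\operatorname{Hess}f(e_2,e_2)&=h^{-2}F_{xx}-\sigma f_t,\\
\operatorname{Hess}f(e_i,e_i)&=-af_t\qquad(i\ge3),
\end{aligned}$$
where $f_t=F_t+F_xx_t$. The remaining entries vanish. For $X=\sum_iX_ie_i$ and $\xi=(X_1,\ h^{-1}X_2+x_tX_1)$, this reads
$$\operatorname{Hess}f(X,X)=Q_F(\xi)+F_x(x_{tt}-2ax_t)X_1^2-f_t\Big(\sigma X_2^2+a\sum_{i\ge3}X_i^2\Big).\tag{15}$$

*Step 2: an auxiliary function.* Let $M(s)=(\ln(1/s))^{-1/\mu}$ for $0<s\le s_0:=e^{-2-2/\mu}$. Differentiation gives
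$$M'>0,\qquad M''<0,\qquad(M')^2\le\frac2\mu M^{1+\mu}|M''|\qquad\text{on }(0,s_0].\tag{16}$$
Extend $M$ to a smooth, increasing and concave function on $(0,\infty)$. Since $M(0+)=0$, the function $M$ is subadditive and $M'(s)\le M(s)/s$. For large $k$, we have $M(\delta_k)=\eta_k$.

For $t\in J_k$ and $x\ge-\delta_{k+1}/2$, write
$$\omega=\vartheta_k(t),\qquad m=M(x+\delta_k),\qquad\tilde m=M(x+\delta_{k+1}),\qquad\eta=\eta_k,$$
and define
$$\zeta(t,x):=t\big((1-\omega)m+\omega\tilde m\big)=tm-t\omega(m-\tilde m).$$
All derivatives of $\vartheta$ vanish at $1$ and $2$. So the definitions on consecutive intervals fit together, and $\zeta(t,x(t,u))$ is smooth on $U$.

Subadditivity gives $0\le m-\tilde m\le\eta$ and $m\ge M(\delta_k/2)\ge\eta/2$. Also, $|(t\omega)'|\le C$ and $|(t\omega)''|\le C/t$. Taking partial derivatives in the variables $(t,x)$, we obtain
$$0<\zeta\le tm\le\zeta+t\eta,\qquad|\zeta_t-m|\le C\eta,\qquad|\zeta_{tt}|\le C\eta/t.\tag{17}$$

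Consider now a point where $\zeta<1$. By (10) and (17), $tm\le2$. For large $T$, this forces $x+\delta_k\le s_0$, so (16) applies to both $m$ and $\tilde m$. Put
$$V:=-\zeta_{xx}=t\big((1-\omega)|m_{xx}|+\omega|\tilde m_{xx}|\big)>0 .$$
By (16) and $\tilde m\le m$,
$$(1-\omega)m_x^2+\omega\tilde m_x^2\le Cm^{1+\mu}V/t .$$
Moreover, $\zeta_{tx}=\zeta_x/t+t\omega'(\tilde m_x-m_x)$, and $(t\omega')^2\le C\min\{\omega,1-\omega\}$ by (11). Therefore
$$\zeta_x^2\le Ct\,m^{1+\mu}V,\qquad\zeta_{tx}^2\le Ct^{-1}m^{1+\mu}V.\tag{18}$$

Put $\nu=\mu/2\in(0,1]$ and $Y=(tm)^{\nu-1}$. Since $a^2\le Ct^{\mu-2}$ and $tm\le2$, the estimates (18) yield
$$(\zeta_{tx}+a\zeta_x)^2\le C(tm)^{\mu-1}m^2V\le CYm^2V .$$
By Young's inequality and (17), there is a constant $C_1>0$ such that
$$-Q_\zeta(\xi)\ge-C_1\Big(\frac\eta t+Ym^2\Big)\xi_1^2+\frac V2\xi_2^2\qquad\text{where }\zeta<1.\tag{19}$$

*Step 3: removal of the term $Ym^2$.* Choose an integer $N\ge2$ with $N\nu\ge2C_1$, and put
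$$\Phi(z):=\int_z^\infty(1-s^\nu)_+^N\,ds\qquad(z\ge0).$$
This function is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$. It vanishes on $[1,\infty)$, and it satisfies $\Phi(0)>0$ and $-1\le\Phi'\le0$. On $(0,1)$, we have $\Phi''(z)\ge N\nu z^{\nu-1}|\Phi'(z)|$.

Where $\zeta<1$, the inequalities $\zeta\le tm$ and $\nu\le1$ give $\Phi''(\zeta)\ge2C_1Y|\Phi'(\zeta)|$. By the chain rule,
$$Q_{\Phi\circ\zeta}(\xi)\ge|\Phi'(\zeta)|\Big[2C_1Y(\zeta_t\xi_1+\zeta_x\xi_2)^2-Q_\zeta(\xi)\Big].$$
By (17),
$$(\zeta_t\xi_1+\zeta_x\xi_2)^2\ge\tfrac12m^2\xi_1^2-C\eta^2\xi_1^2-2\zeta_x^2\xi_2^2 .$$
In view of (19), the bracket is therefore at least
$$-\Big(\frac{C_1\eta}t+CY\eta^2\Big)\xi_1^2+\Big(\frac V2-4C_1Y\zeta_x^2\Big)\xi_2^2 .$$
From $\eta\le2m$, $tm\le2$ and (18), we get
$$Y\eta^2=(tm)^\nu\frac{\eta^2}{tm}\le\frac{4\eta}t,\qquad Y\zeta_x^2\le C(tm)^\nu m^\mu V\le Ct^{-\mu}V .$$
So, for large $T$, there is a constant $C_2$ with
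$$Q_{\Phi\circ\zeta}(\xi)\ge-C_2\frac\eta t\,\xi_1^2.\tag{20}$$
Where $\zeta\ge1$, the left side vanishes. Thus (20) holds throughout $U$.

*Step 4: removal of the remaining error.* For a constant $C_3>0$, put
$$P(t):=C_3e^2\sum_{j\ge0}2^j\eta_j\exp(-2^{-j}t).$$
By (9), $P$ is smooth, positive and bounded on $(0,\infty)$, and $P(t)\to0$ as $t\to\infty$. The term $j=k$ shows that $P'\le-C_3\eta$ and $P''\ge C_3\eta/t$ on $J_k$. Define
$$F(t,x):=P(t)+\Phi(\zeta(t,x)),\qquad f(t,u):=F(t,x(t,u)).$$

We have $|F_x|\le\zeta_x\le tM'(\delta_{k+1}/2)\le Ct/\delta_{k+1}$. By (10) and (14), for large $T$,
$$|F_x|\big(|x_t|+|x_{tt}|\big)\le Ct^5\delta_{k+1}^2\le\eta/t .$$
For $u\ge0$, the left side is zero. By (17), $\zeta_t\ge-C\eta$, and so
$$f_t\le(-C_3+C+1)\eta .$$
Since $a\le4$, inequality (20) shows that the first two terms on the right of (15) add up to at least
$$(C_3-C_2-8)\frac\eta tX_1^2 .$$
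Hence, for large $C_3$, we have $f_t\le0$ and $\operatorname{Hess}f\ge0$ on $U$.

Finally, $0<f\le P(T)+\Phi(0)$. On $u=0$, we have $\zeta\le t\eta_k\to0$ by (9), so $f\to\Phi(0)>0$. On $u=1$, we have $\zeta\ge tM(1)\to\infty$, so $f\to0$. □

It remains to pass from $U$ to the whole manifold.

**Theorem 5.3.** *If (3) fails, then for every $n\ge2$ some $H\in\mathscr H_n(\kappa,\beta)$ does not have (RP).*

*Proof.* Take the metric (12) and the function $f$ of Proposition 5.2. Let $\bar f=\sup_Uf$.

The function $-t$ is convex, since its Hessian is $\operatorname{diag}(0,\sigma,a,\dots,a)$. The field $\partial_u$ is normal to the hypersurfaces $\{u=\text{const}\}$, and their induced metric $dt^2+h^2|dw|^2$ does not depend on $u$. So these hypersurfaces are totally geodesic. They are also complete and connected, and hence a geodesic that meets one of them twice lies in it. It follows that the sets $H_j:=\{u\ge-j\}$, $j=0,1,\dots$, are convex.

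The function $d(\cdot,H_j)$ does not depend on $w$. It is therefore bounded away from zero on
$$Z_j:=\{T\le t\le j+2,\ -j-2\le u\le-j-1\}.$$
Choose $\alpha_j\ge0$ with $\alpha_jd(\cdot,H_j)\ge\bar f+1$ on $Z_j$, and put
$$\Psi:=(\bar f+1)(T+1-t)_++\sum_{j\ge0}\alpha_j\,d(\cdot,H_j).$$
The sum is locally finite, so $\Psi$ is a real-valued convex function. It vanishes on $\{t\ge T+1,\ u\ge0\}$. A point outside $U$ either has $t\le T$, or has $t>T$ and $u\le-t$. In the second case, it lies in some $Z_j$. Thus $\Psi\ge\bar f+1$ outside $U$.

Define $\phi=\max\{f,\Psi\}$ on $U$ and $\phi=\Psi$ outside $U$. This function is locally convex on $U$, and it equals $\Psi$ on the open set $\{\Psi>\bar f\}$. These two open sets cover $H$, so $\phi$ is convex.

Along the ray $s\mapsto(T+1+s,0,0)$, the function $\phi=f$ is bounded and has a positive limit. Along $s\mapsto(T+1+s,1,0)$, it tends to zero. Hence (RP) fails, and Lemma 5.1 completes the proof. □

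Theorems 3.2, 4.4 and 5.3 together give the main result of the article.

**Theorem 5.4.** *Let $n\ge2$, $0\le\beta<2$, and let $\kappa:[1,\infty)\to(0,\infty)$ be nondecreasing. The following assertions are equivalent:*

(i) $\displaystyle\int_1^\infty\big(r\sqrt{\kappa(r)}\big)^{-1/(2-\beta)}dr=\infty$.

(ii) *On every $H\in\mathscr H_n(\kappa,\beta)$, every feasible (CSIP) has zero duality gap.*

(iii) *On every $H\in\mathscr H_n(\kappa,\beta)$, every feasible (CSIP) is discretizable.*

(iv) *On every $H\in\mathscr H_n(\kappa,\beta)$, every feasible (CSIP) with $v>\inf_H\phi$ has a solution.*

*If they hold, then Theorem 3.3 applies on every manifold of the class. If they fail, then some manifold of the class carries a feasible problem with one constraint that has a positive duality gap and no solution.*

**Remark 5.5.** Condition (i) depends only on the behavior of $\kappa$ for large $r$, and it is explicit in the usual cases.

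(i) For $\kappa(r)=Cr^\alpha$ with $\alpha\ge0$, it holds exactly when $\alpha+2\beta\le2$. For curvature bounded below, the critical upper bound is therefore $-c/r$.

(ii) For $\beta=0$ and $\kappa(r)=Cr^2(\ln r)^\alpha$ at large $r$, it holds exactly when $\alpha\le4$. In particular, a negative constant upper bound on $K$ does not by itself exclude a duality gap, even on surfaces.

## 6. Conclusion and future directions

For the curvature classes $\mathscr H_n(\kappa,\beta)$, we have determined exactly when all feasible semi-infinite problems with real-valued convex data have zero duality gap, are discretizable, and are solvable whenever their constraints raise the optimal value. Each of the three properties is equivalent to the divergence of the integral in (3). In that case, the solution set of a problem with finite value has a multiplier description that needs neither a known solution nor a constraint qualification. Example 4.5 shows that dual attainment and pseudoconvex objectives lie outside the reach of such a result.

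Theorem 5.4 concerns classes of manifolds, and it does not decide (RP) for an individual manifold that violates (3). An intrinsic geometric description of (RP) would be of interest. We have also not treated lower curvature bounds that tend to zero, or determined how much an upper bound that tends to $-\infty$ relaxes the criterion.
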